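\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\dfn}{\triangleq}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\mbE}{\mathbb{E}}
\newcommand{\mbP}{\mathbb{P}}
\newcommand{\mX}{{\mathcal X}}
\newcommand{\mK}{{\mathcal K}}
\newcommand{\sS}{{\sf S}}
\newcommand{\sd}{{\sf d}}
\newcommand{\sw}{{\sf w}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\qed}{\hfill$\blacksquare$}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{A short proof of the almost sure error rate of nonlinear importance samplers with estimated weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit a theorem of Mari\~no, M\'{\i}guez and Zaikin on Bayesian parameter estimation in state space models. It concerns an importance sampler with $M$ samples whose weights are first estimated, using particle filters of fixed size, and then clipped. The theorem asserts that the error is almost surely of order $M^{-\frac12+\epsilon}$ for every $\epsilon>0$. Earlier proofs split the error into several terms and rely on moment inequalities of arbitrarily high order. We show that a large error forces a single sum of independent, unclipped terms to be far above its mean, and we bound the probability of this event in one line by Markov's inequality. The argument is self-contained, including the unbiasedness of the particle filter. It needs no lower bound on the weights and it also yields an exponential error bound for every finite $M$.
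\end{abstract}

\noindent{\bf Keywords:} nonlinear importance sampling; population Monte Carlo; weight clipping; particle filters; almost sure convergence.

\section{Introduction}

Many stochastic models in biology and engineering have parameters that must be inferred from partial, noisy observations of a Markov process. Importance sampling is a natural tool for this task, but a few samples often collect almost all the weight. The nonlinear population Monte Carlo (NPMC) method of Koblents and M\'{\i}guez \cite{KM15} counters this effect by clipping the largest weights. In a state space model the weights themselves are usually unavailable, and each one has to be estimated with a particle filter.

Mari\~no, M\'{\i}guez and Zaikin applied this method to a model of coupled genetic oscillators. Their main theorem \cite[Theorem 1]{MMZ15} states that, for a fixed proposal and $M$ samples, the error in the posterior expectation of a bounded function is almost surely (a.s.) of order $M^{-\frac12+\epsilon}$, however few particles the filters use. They assumed that the observation densities and the prior-to-proposal ratio are bounded above and away from zero. M\'{\i}guez, Mari\~no and V\'azquez \cite[Theorem 1]{MMV18} later rearranged the argument and removed the lower bounds. Theirs is the simplest earlier proof that we know of.

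In this paper we give a shorter and more elementary proof, which covers both versions of the theorem. The starting point is that a weighted average of numbers $f^i$ can exceed a level $t$ only if the weighted sum of the differences $f^i-t$ is non-negative. This condition does not involve the normalisation of the weights. Undoing the clipping changes the sum by $O(\sqrt M)$ and makes its terms independent. If $t$ lies above the true expectation then these terms have a negative mean, and Markov's inequality shows that the condition is unlikely to hold.

Section \ref{sModel} fixes the model and Section \ref{sAlgorithm} describes the sampler. The proof is in Section \ref{sAnalysis}, which opens with a comparison with earlier work. We conclude in Section \ref{sConclusion} and recall the particle filter in Appendix \ref{apBF}.

\section{State space model} \label{sModel}

Let $\theta$ be an unknown parameter with prior density $p_0$ on a set $\sS\subseteq\Real^d$. Given $\theta$, the states $\bx_0,\ldots,\bx_R$ form a Markov chain on $\mX\subseteq\Real^{d_x}$, with initial distribution $\mK_0$ and transition kernels $\mK_{n,\theta}$. The observations $\by=\{\by_1,\ldots,\by_R\}$ are conditionally independent given the states, with densities $l_{n,\theta}(\by_n|\bx_n)>0$. We keep $\by$ fixed throughout, and all sets, functions and kernels are Borel measurable. The oscillator model of \cite{MMZ15} is an example with $d=4$ and $d_x=14$.

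The likelihood of $\theta$ and its posterior distribution are, respectively,
\begin{equation}
\ell(\theta)=\int \mK_0(\sd\bx_0)\prod_{n=1}^R l_{n,\theta}(\by_n|\bx_n)\,\mK_{n,\theta}(\sd\bx_n|\bx_{n-1})
\quad\mbox{and}\quad
p_\by(\sd\theta)=\frac{\ell(\theta)p_0(\theta)\,\sd\theta}{\int_\sS \ell(\theta')p_0(\theta')\,\sd\theta'}.
\label{eqModel}
\end{equation}
Note that $\ell>0$ on $\sS$. We write $\ell^N(\theta)$ for the random estimate of $\ell(\theta)$ returned by a bootstrap filter with $N\ge1$ particles (see Appendix \ref{apBF}).

\section{Algorithm} \label{sAlgorithm}

The NPMC method alternates between a sampling stage and an update of the proposal. The theorem of \cite{MMZ15} is about one sampling stage with a fixed proposal density $q$, positive on $\sS$. For a sample size $M$ and an integer $1\le M_c\le\sqrt M$, this stage runs as follows.
\begin{enumerate}
\item Generate $\theta^1,\ldots,\theta^M$ independently from $q$.
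\item Run an independent bootstrap filter for each sample and set $\tilde\sw^i=\ell^N(\theta^i)p_0(\theta^i)/q(\theta^i)$.
\item Clip these weights: $\hat\sw^i=\min\{\tilde\sw^i,T\}$, where $T$ is the $M_c$-th largest of $\tilde\sw^1,\ldots,\tilde\sw^M$.
\item Return the probability measure $p_\by^M=\sum_{i=1}^M\sw^i\delta_{\theta^i}$, where $\sw^i=\hat\sw^i/\sum_{j=1}^M\hat\sw^j$.
\end{enumerate}

\begin{remark}
The analyses in \cite{MMZ15,MMV18} take $q$ to be supported on $\sS$, so that all weights are positive. We also allow samples to fall outside $\sS$, where they receive the weight $\tilde\sw^i=0$. Should every $\hat\sw^i$ vanish, we set $\sw^i=1/M$.
\end{remark}

\section{Analysis} \label{sAnalysis}

Two features distinguish $p_\by^M$ from an ordinary Monte Carlo average:
\begin{itemize}
\item[(i)] clipping and normalisation make each weight depend on all the samples, and
\item[(ii)] the weights carry a filtering noise that does not decrease with $M$.
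\end{itemize}
The proof in \cite{MMV18} first uses an identity for differences of ratios to treat the numerator and the denominator of the estimate separately. Each of the two errors is split into three terms, due to clipping, filtering and sampling. The last two terms are bounded in $L_p$, for arbitrary $p$, by inequalities of Marcinkiewicz--Zygmund type whose proofs are left to the reader. These bounds are converted into a.s.\ rates by \cite[Lemma 4.1]{CM14}, and the unbiasedness of $\ell^N$ is quoted from \cite[Theorem 7.4.2]{DM04}. The proof in \cite{MMZ15} has the same ingredients and a second comparison of ratios. We need neither the decompositions, nor the moment inequalities, nor the conversion lemma, and we prove the unbiasedness directly.

The devices that we do use are known; our contribution is to combine them into a short proof. For (i), we turn a deviation of an estimator into a sign condition on a sum, as Huber \cite{Huber64} did for M-estimators, and then apply the exponential method of Bernstein and Chernoff \cite{Chernoff52}. From \cite{MMZ15} we keep the observation that clipping alters at most $M_c$ bounded terms. For (ii), we regard a sample and its noisy weight as one random object, as in pseudo-marginal methods \cite{AR09,ADH10}. Exponential bounds for self-normalised estimates without clipping can be found in \cite{DGMO11} and \cite[Appendix A.8]{CSTMO22}, where the random denominator is controlled by a separate estimate.

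\subsection{Notation}

We denote by $(f,\mu)$ the integral of $f$ with respect to a measure or a density $\mu$. The set of bounded real functions on $\sS$ is $B(\sS)$, and its elements are extended by zero to $\Real^d$. The measure $p_\by^M$ depends on $M_c$, and we write
$$
D_M(f)\dfn\max_{1\le M_c\le\sqrt M}\left|(f,p_\by^M)-(f,p_\by)\right|
$$
for the largest error over all admissible values of $M_c$. The runs for $M=1,2,\ldots$ are defined on a common probability space. Their dependence is arbitrary: samples may be reused or drawn afresh as $M$ grows.

\subsection{Assumptions and a preliminary result}

We retain only the upper bounds in Assumptions 1 and 2 of \cite{MMZ15}.

\begin{assumption} \label{asL}
$\|l\|_\infty\dfn\sup\{l_{n,\theta}(\by_n|\bx): 1\le n\le R,\ \theta\in\sS,\ \bx\in\mX\}<\infty$.
\end{assumption}

\begin{assumption} \label{asQ}
$\|p_0/q\|_\infty\dfn\sup_{\theta\in\sS}p_0(\theta)/q(\theta)<\infty$.
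\end{assumption}

The model and the proposal enter the analysis through the two positive constants
$$
G\dfn\|l\|_\infty^R\,\|p_0/q\|_\infty
\quad\mbox{and}\quad
\rho\dfn(\ell,p_0)/G.
$$
The next lemma expresses the unbiasedness of the particle filter, which is due to Del Moral \cite{DM04}. Its proof is the standard conditioning argument (cf.\ \cite{PSGK12}).

\begin{lemma} \label{lmWeights}
Under Assumptions \ref{asL} and \ref{asQ}, for every $N\ge1$ and every bounded $b:\Real^d\to\Real$,
$$
0\le\tilde\sw^i\le G
\quad\mbox{and}\quad
\mbE\left[\tilde\sw^i\,b(\theta^i)\right]=G\rho\,(b,p_\by).
$$
\end{lemma}

\noindent\textbf{Proof.} In the notation of Appendix \ref{apBF}, $\ell^N(\theta)=c_1\cdots c_R$ with $0<c_n\le\|l\|_\infty$, which gives the bounds. Fix $\theta\in\sS$, abbreviate $l_n=l_{n,\theta}(\by_n|\cdot)$ and define
$$
\beta_R=1,\qquad
\beta_{n-1}(\bx)=\big(l_n\beta_n,\mK_{n,\theta}(\cdot|\bx)\big),\qquad
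L_n=\frac{c_1\cdots c_n}{N}\sum_{j=1}^N\beta_n(\bx_n^j).
$$
Then $L_R=\ell^N(\theta)$, while $\mbE[L_0]=(\beta_0,\mK_0)=\ell(\theta)$ by \eqref{eqModel}. Averaging over the $n$-th resampling step, which cancels $c_n$, and then over the $n$-th propagation step, we obtain
$$
\mbE[L_n]=\mbE\bigg[\frac{c_1\cdots c_{n-1}}{N}\sum_{j=1}^N l_n(\tilde\bx_n^j)\beta_n(\tilde\bx_n^j)\bigg]=\mbE[L_{n-1}].
$$
Hence $\mbE[\ell^N(\theta)]=\ell(\theta)$. Conditioning on $\theta^i\sim q$ now gives $\mbE[\tilde\sw^i b(\theta^i)]=(b\ell,p_0)=G\rho\,(b,p_\by)$. \qed

\subsection{Asymptotic convergence}

The following statement contains Theorem 1 of \cite{MMZ15} and Theorem 1 of \cite{MMV18}.

\begin{theorem} \label{thMain}
Let Assumptions \ref{asL} and \ref{asQ} hold, and let $N\ge1$, $f\in B(\sS)$ and $0<\epsilon<\frac12$. There is a positive, a.s.\ finite random variable $V_{f,\epsilon}$ such that, simultaneously for all $M\ge1$ and all $1\le M_c\le\sqrt M$,
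$$
\left|(f,p_\by^M)-(f,p_\by)\right|\le\frac{V_{f,\epsilon}}{M^{\frac12-\epsilon}}.
$$
\end{theorem}

\noindent\textbf{Proof.} Both measures have unit mass, so after shifting and scaling we may assume that $f:\Real^d\to[0,1]$. Fix $M$ and $u>0$, put $t=(f,p_\by)+u$, and let $A$ be the event that $(f,p_\by^M)>t$ for some $M_c\le\sqrt M$. To bound $\mbP(A)$ we may suppose that $t<1$, since otherwise $A$ is empty. The random variables
$$
Z^i=\frac{\tilde\sw^i}{G}\left(f(\theta^i)-t\right),\qquad i=1,\ldots,M,
$$
are independent and, by Lemma \ref{lmWeights}, they satisfy $|Z^i|\le1$ and $\mbE[Z^i]=-\rho u$.

On $A$ we have $\sum_i\frac{\hat\sw^i}{G}(f(\theta^i)-t)\ge0$ for some $M_c\le\sqrt M$. Replacing $\hat\sw^i$ by $\tilde\sw^i$ changes at most $M_c$ terms of this sum, each by at most $1$. Therefore
\begin{equation}
\sum_{i=1}^M Z^i\ge-\sqrt M\quad\mbox{on } A.
\label{eqKey}
\end{equation}
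We apply Markov's inequality to $\exp(\sum_i Z^i/\sqrt M)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, and $1+x\le e^x$ for all $x$,
\begin{equation}
\mbP(A)\le e\prod_{i=1}^M\mbE\left[e^{Z^i/\sqrt M}\right]
\le e\left(1-\frac{\rho u}{\sqrt M}+\frac1M\right)^M
\le e^{2-\rho u\sqrt M}.
\label{eqMarkov}
\end{equation}
The same bound for $1-f$ accounts for errors of the opposite sign, hence
\begin{equation}
\mbP\left(D_M(f)>u\right)\le2e^{2-\rho u\sqrt M}.
\label{eqTail}
\end{equation}
For $u=M^{-\frac12+\epsilon}$ the right hand side equals $2e^{2-\rho M^\epsilon}$, which is summable in $M$. By the Borel--Cantelli lemma, a.s.\ only finitely many of the numbers $M^{\frac12-\epsilon}D_M(f)$ exceed $1$. Thus $V_{f,\epsilon}=1+\sup_{M\ge1}M^{\frac12-\epsilon}D_M(f)$ is a.s.\ finite, and it has the required property. \qed

\begin{remark}
The bound \eqref{eqTail} holds for every $M$ and every $f$ with values in $[0,1]$, and it does not involve $N$. The number of particles may therefore be any function of $M$. Likewise, the bootstrap filter may be replaced by any estimator for which Lemma \ref{lmWeights} holds, and clipping by any transformation with $\hat\sw^i\ge0$ and $\sum_i|\hat\sw^i-\tilde\sw^i|\le G\sqrt M$, because \eqref{eqKey} requires nothing more.
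\end{remark}

\begin{remark}
The same calculation gives a sharper rate. If we use $\exp(s\sum_iZ^i/\sqrt M)$ with $0<s\le\sqrt M$, then \eqref{eqMarkov} becomes $\mbP(A)\le\exp(s+s^2-s\rho u\sqrt M)$. For $M\ge2$, $s=\sqrt{\log M}$ and $u=(1+3s)/(\rho\sqrt M)$, this bound equals $M^{-2}$. Hence $D_M(f)=O\big(\sqrt{(\log M)/M}\big)$ a.s.
\end{remark}

\begin{remark}
Independent samples with different distributions are mentioned in passing in \cite{MMZ15}, although the algorithm and the proof there use identically distributed draws. Our argument also applies when the $\theta^i$ are independent with densities $q_i$ that average to $q$. In that case $\sum_i\mbE[Z^i]=-M\rho u$, and \eqref{eqTail} follows by bounding the $i$-th factor of the product in \eqref{eqMarkov} by $\exp(\mbE[Z^i]/\sqrt M+1/M)$.
\end{remark}

\section{Conclusion} \label{sConclusion}

We have derived the convergence theorem of \cite{MMZ15}, under the weaker assumptions of \cite{MMV18}, from two facts:
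\begin{itemize}
\item[(a)] before clipping, the weighted samples are independent, bounded and unbiased, and
\item[(b)] clipping removes a total weight of at most $G\sqrt M$.
\end{itemize}
Once the estimate is compared with a fixed level, the normalisation disappears and the sampling and filtering noises sit in the same sum. In the single estimate \eqref{eqMarkov}, the fluctuations of that sum cost one factor $e$ and the clipping costs another.

\appendix

\section{The bootstrap filter} \label{apBF}

Fix $\theta\in\sS$ and write $l_n=l_{n,\theta}(\by_n|\cdot)$. The filter of \cite{GSS93} with $N$ particles consists of the following steps.
\begin{enumerate}
\item \textit{\textbf{Initialisation.}} Generate $\bx_0^1,\ldots,\bx_0^N$ independently from $\mK_0$.
\item \textit{\textbf{Recursive step.}} For $n=1,\ldots,R$, conditionally on everything generated so far:
\begin{enumerate}
\item (Propagation.) Generate $\tilde\bx_n^j\sim\mK_{n,\theta}(\cdot|\bx_{n-1}^j)$, independently for $j=1,\ldots,N$, and set $c_n=\frac1N\sum_{j=1}^N l_n(\tilde\bx_n^j)$.
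\item (Resampling.) Generate $\bx_n^1,\ldots,\bx_n^N$ independently from the probability measure
$$
\frac{1}{Nc_n}\sum_{j=1}^N l_n(\tilde\bx_n^j)\,\delta_{\tilde\bx_n^j}.
$$
\end{enumerate}
\end{enumerate}
The resulting estimate of the likelihood is $\ell^N(\theta)=c_1\cdots c_R$.

\end{document}
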